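# The coverage needed to learn a generative model of any genome

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generative models of sequencing reads promise to describe genomes that are too repetitive or too heterogeneous to assemble. Existing guarantees fix the genome and let the number of reads diverge, so they do not say how deeply one must sequence. We determine the required depth for genomes and metagenomes of total length $G$, with arbitrary repeats and abundances, observed through reads of length $\ell$ with substitution errors. For $\log^2G\le \ell\le\sqrt G$, the minimax coverage for learning the read distribution in total variation is of order
$$\log G+(\log G)^{1/2+o(1)}\log \ell .$$
For short reads this is exactly of order $\log G$, the depth needed just to see every base. For polynomially long reads it rises to $(\log G)^{3/2+o(1)}$. In contrast, kmer models such as the Bayesian embedded autoregressive (BEAR) model need coverage $G^{\Omega(1)}$, whatever their lag, even on a random genome. The upper bound uses a crude autoregressive model to make reads slightly less noisy, and converts this small gain into a shorter description of the read distribution.

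## 1 Introduction

Most analyses of sequencing data begin with an assembly or an alignment to a reference. Both can fail on repeats, structural variants and mixtures of related strains. Amin, Weinstein and Marks [1] proposed estimating the distribution of the raw reads instead. They asked for models at nucleotide resolution that are accurate at the scale of whole genomes, introduced the BEAR model, and proved posterior consistency for each fixed subexponential distribution. This leaves a basic question open: **how much sequencing does an accurate generative model of a whole genome require?**

Assembly theory does not answer it, because repeats can make assembly impossible at every depth. Counting genomes shows that $O(G)$ reads suffice, but that means reading each base about $\ell$ times. At realistic depths there are far fewer reads than unknown bases, and most possible start positions are never sampled.

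Section 2 sets up the problem. Section 3 shows that polylogarithmic coverage nevertheless suffices for every genome, and identifies the exponent of the logarithm. It changes behavior at $\log\ell\approx\sqrt{\log G}$. Section 4 shows that kmer models miss this limit by a power of $G$. Complete proofs are in Sections A–G.

As in [1], the data are i.i.d. finite strings. Here, however, the genome grows with the dataset, and guarantees must hold uniformly over genomes.

## 2 Read distributions of arbitrary genomes

Fix a finite alphabet $\mathcal B$ with at least two letters, and a small $\epsilon>0$. An *error channel* is a stochastic matrix $W=(W_a(b))_{a,b\in\mathcal B}$ whose entries are at least $\epsilon$ and whose rows are pairwise at $L^1$ distance at least $\epsilon$. For $x\in\mathcal B^\ell$ write $W_x(y)=\prod_iW_{x_i}(y_i)$.

A *metagenome* is a list of strings, called molecules, with an arbitrary probability vector of abundances. Each molecule has length at least $\ell$, and the total length is at most $G$. A *genome* is a metagenome with one molecule. To draw a read, choose a molecule by abundance, choose one of its length-$\ell$ windows $x$ uniformly, and output $Y\sim W_x$. Let $p$ be the law of $Y$. The *coverage* of $N$ independent reads is $N\ell/G$.

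Fix $0<\delta\le1/20$. Let $c^*(G,\ell)$ be the least coverage at which some estimator $\hat p$ satisfies
$$\mathbb E\,\mathrm{TV}(\hat p,p)\le\delta$$
for every metagenome and every error channel. Throughout we assume $\log^2G\le\ell\le\sqrt G$.

**Toy examples** Two families of genomes explain the answer. The reasoning here is informal, and Section F makes it rigorous.

First, write each bit of a random string about $\ell/\log_2G$ times. The genome holds of order $(G/\ell)\log G$ bits. A constant fraction of all possible run patterns occurs in it, so a read reveals only $O(1)$ bits. Coverage of order $\log G$ is needed.

Second, take a long tandem repeat with $r\asymp\log G$ random mutations per window. This genome holds of order $(G/\ell)\log G\log\ell$ bits. Tune $r$ so that the log likelihood ratio of a read under its own window exceeds $\log G$ by a few standard deviations. The read distribution then depends strongly on the mutations, but a read reveals only $O(\sqrt{\log G})$ bits. Coverage of order $\sqrt{\log G}\log\ell$ is needed.

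**Related Work** Covering every base requires coverage about $\log(G/\ell)\asymp\log G$, the Lander–Waterman bound [2]. The information theory of assembly [3–6] determines when coverage of this order allows reconstruction, assuming a random genome or restricting its repeats. Noisy population recovery [7, 8] handles arbitrary sets of strings, but its guarantees use polynomially many samples in the number of strings, which here can be of order $G$.

The closest general method is sample compression for mixtures, due to Ashtiani et al. [9]. Adapting it to overlapping windows gives coverage $O(\log G\log\ell)$ (Section B). The main theorem improves on this by an unbounded factor at every read length in our range.

Lemma 8 is inspired by sample amplification [10, 11], in which $n$ samples from a $d$-dimensional model are turned into $n(1+\Theta(d^{-1/2}))$ samples. We apply the idea within one read, with a log likelihood ratio in place of the dimension. The second toy example places a code in the second-order window familiar from channel coding [12]. Codes tuned to this window also appear in [13], for a different estimation problem. We also use soft covering [14], the Soft-Bayes update [15], minimum distance estimation [16], and a structure theorem for approximate pattern matching [17].

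## 3 Density estimation

The main result says that no genome is much harder to learn than the two toy examples.

**Summary of Theorem 12 and Propositions 13–14** *For every fixed $\alpha>0$ and all large $G$,*
$$\log G+(\log G)^{1/2}\log\ell\ \lesssim\ c^*(G,\ell)\ \lesssim\ \log G+(\log G)^{1/2+\alpha}\log\ell .$$
*The upper bound holds for all metagenomes with an unknown channel. The lower bound already holds for genomes with any known channel.*

In particular:

| Read length | Minimax coverage |
|---|---|
| $\log\ell\le(\log G)^{\beta}$ with $\beta<1/2$, including polylogarithmic $\ell$ | $\Theta(\log G)$ |
| $\log\ell\asymp(\log G)^{\beta}$ with $1/2\le\beta<1$ | $(\log G)^{\beta+1/2+o(1)}$ |
| $\ell=G^{\Theta(1)}$ | $(\log G)^{3/2+o(1)}$ |

At this coverage the total variation distance from the data distribution to a given model, or between two sequencing experiments, can be estimated to any fixed accuracy by plugging in $\hat p$. This yields goodness-of-fit and two-sample tests with power against all alternatives at a fixed distance, uniformly over genomes.

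The proof alternates two steps. Suppose $p$ can be described approximately with $B$ nats per read length of genome. Then coverage $c$ gives a model $q$ with $p\le e^sq$ on most reads, where $s\lesssim1+B/c$. Conversely, from any such $q$ we build a description with
$$B\lesssim\log G+(s+\log\log G)\sqrt{\log G}\log\ell .$$
This converse is the core of the argument. Once $c$ is somewhat larger than $\sqrt{\log G}\log\ell$, each round shortens the description.

The resulting estimator is not computationally efficient. With slightly more coverage, quasi-polynomial time is enough.

**Summary of Proposition 7** *For a known channel, coverage $O(\log G\log\ell)$ and $G^{O(\log\ell)}$ arithmetic operations suffice for every metagenome.*

## 4 Kmer models

A fitted BEAR model of lag $L$ predicts letter $b$ after context $z$ with probability proportional to $f_z(b)/h+\#(z,b)$, where $f$ is the embedded autoregressive model [1, Eq. 61]. On contexts absent from the data it falls back on $f$.

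**Summary of Theorem 15** *For each error channel there is $\beta>0$ with the following property. On a uniformly random genome at coverage at most $G^\beta$, a fitted BEAR model has expected total variation error at least $2/5$. This holds for any data-driven choice of $L$, $h$ and $f$, provided $f$ is specified by $o(G)$ bits.*

Contexts long enough to locate a noisy read are too long to recur exactly, and shorter contexts say almost nothing about the next base. The exponent $\beta$ is small when errors are rare, so the result is compatible with the good performance reported in [1]. It does not apply to models supplied with a reference genome.

## 5 Discussion

Repeats can rule out assembly at any depth, yet every genome has a read distribution that can be learned at polylogarithmic depth. Reaching that depth requires more than smoothing exact kmer counts.

Three questions remain open here. The bounds leave a factor $(\log G)^{o(1)}$ in the second term. We give no polynomial-time estimator at polylogarithmic coverage. Finally, the analysis assumes uniform starts within each molecule and does not cover insertions or deletions.

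## A Theory introduction

Sections B–E prove the upper bound. In them $W$ is treated as known until the last paragraph of Section E. Sections F and G prove the lower bounds and depend only on the present section.

### A.1 Notation

Logarithms are natural unless marked otherwise. Put
$$\lambda=\log G,\qquad K=\lceil2G/\ell\rceil .$$
Limits are taken as $G\to\infty$, uniformly in $\ell$ and the metagenome, and $G$ is always assumed large. Implied constants may depend on $|\mathcal B|$, $\epsilon$, and the fixed parameters $\delta,\alpha,\gamma$.

We identify measures on finite sets with their mass functions. The $L^1$ norm is $\|\cdot\|$, and $p(p>q)$ abbreviates $p(\{y:p(y)>q(y)\})$. Hamming distance is $d$.

Since the rows of $W$ are separated, there is a constant $\kappa>0$ with the following property. If $a\ne a'$ and a distribution $\pi$ is at least as close to $W_{a'}$ as to $W_a$ in Hellinger distance, then
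$$\sum_b\sqrt{W_a(b)\pi(b)}\le e^{-\kappa}.\tag{1}$$
In particular (1) holds for $\pi=W_{a'}$.

A *tile* is a string $u$ of length $\ell+n-1$, where $1\le n\le\lceil\ell/2\rceil$. Its windows are $x_1,\dots,x_n$, and $P_u=n^{-1}\sum_SW_{x_S}$. Any two windows overlap in more than $\ell/2$ positions, so $u$ is determined by $x_1$, $x_n$ and $n$. The windows of a molecule of length $G'$ can be divided among at most $2G'/\ell$ tiles. Hence every read distribution is a mixture of at most $K$ distributions $P_u$.

### A.2 Basic tools

Given a distribution $q$ on $\mathcal B^\ell$, let $\hat x_i(y_{<i})$ be the letter whose row of $W$ is nearest to $q(\cdot\mid y_{<i})$ in Hellinger distance, with a fixed rule for ties. Let $M_x(y)$ count the positions where $\hat x_i(y_{<i})\ne x_i$.

**Lemma 1.** *For all $x,\tau,t$, we have $W_x(M_x>t)\le W_x(W_x>e^\tau q)+e^{\tau/2-\kappa t}$.*

*Proof.* Let $Y\sim W_x$. By (1), each factor $\sqrt{q(Y_i\mid Y_{<i})/W_{x_i}(Y_i)}\,e^{\kappa\mathbb 1\{\hat x_i\ne x_i\}}$ has conditional mean at most one given $Y_{<i}$. Thus $\mathbb E[\sqrt{q(Y)/W_x(Y)}\,e^{\kappa M_x(Y)}]\le1$. Apply Markov's inequality. □

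The next lemma is the usual soft covering calculation [14].

**Lemma 2.** *Let $\xi_j$ be finitely many independent random measures on a finite set, $q$ a distribution, and $\zeta>0$. Then*
$$\mathbb E\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|\le2\sum_j\mathbb E\,\xi_j(\xi_j>\zeta q)+\Big(\zeta\sum_j\mathbb E\|\xi_j\|\Big)^{1/2}.$$

*Proof.* The restrictions to the sets $\{\xi_j>\zeta q\}$ contribute at most the first term. The sum of the remaining parts has variance at most $\zeta q(y)\sum_j\mathbb E\xi_j(y)$ at $y$. Sum the square roots over $y$ using Cauchy–Schwarz. □

**Lemma 3** (Soft-Bayes [15])**.** *Let $\mathcal H$ be a finite family of positive distributions and let $\eta>0$. From $N$ reads one can compute a mixture $q$ of members of $\mathcal H$ such that, for each $h\in\mathcal H$,*
$$\mathbb E\sum_yp(y)\log\Big(1+\eta\frac{h(y)}{q(y)}\Big)\le\eta+\frac{\log|\mathcal H|}N .$$

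*Proof.* Start from uniform weights $\pi_1$. Set $q_t=\sum_h\pi_t(h)h$ and
$$\pi_{t+1}(h)=\pi_t(h)\,\frac{1+\eta h(Y_t)/q_t(Y_t)}{1+\eta}.$$
The weights always sum to one, so $\sum_t\log(1+\eta h(Y_t)/q_t(Y_t))\le N\eta+\log|\mathcal H|$. Take expectations, put $q=N^{-1}\sum_tq_t$, and use convexity of $z\mapsto\log(1+\eta h(y)/z)$. □

We cite two further results.

**Theorem 4** ([16, Chapter 6])**.** *For a finite family $\mathcal H$ of distributions, the minimum distance estimate from $N$ samples of any $p$ satisfies*
$$\mathbb E\|\hat p-p\|\le3\min_{h\in\mathcal H}\|h-p\|+O\big(\sqrt{\log(2|\mathcal H|)/N}\big).$$

**Theorem 5** ([17, Theorem 3.1])**.** *Let $x$ have length $\ell$, let $u$ be a string, and let $1\le k\le\ell$. Either at most $576k|u|/\ell$ windows of $u$ are within distance $k$ of $x$, or $x$ is at distance less than $2k$ from a string with period at most $\ell/(128k)$.*

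## B A list of candidate tiles

We begin with a large list containing most of the true tiles. As in sample compression [9], each entry is described by a few of the reads.

**Lemma 6.** *Fix $\gamma\in(0,1)$. From $O(K\log\ell)$ reads one can compute a list $\mathcal U$ of tiles with $\log|\mathcal U|=O(\lambda\log\ell)$, for which there is a random measure*
$$p_0=\sum_{j\le K}w_jP_{u_j}\le p,\qquad u_j\in\mathcal U,\quad w_j\ge 0,\tag{2}$$
*satisfying $\mathbb E\|p-p_0\|\le\gamma$.*

*Proof.* Let $m=\lceil2\kappa^{-1}\log\ell\rceil$, and draw two batches of $N_0=\lceil8mK/\gamma\rceil$ reads. Call a window of a true tile *interior* if the windows of that tile at or before it have total probability at least $\gamma/(4K)$, and so do those at or after it. The other windows have total probability at most $\gamma/2$.

Fix an interior window $x$. With probability $1-o(1)$, the first batch contains $m$ reads from its tile starting at or before it, and the second contains $m$ starting at or after it. Pair these reads. Each pair covers $x$, and splicing it at the correct shifts gives a sample from $W_x$. The $m$ samples are independent. By (1), letterwise maximum likelihood recovers $x$ from them except with probability $\ell|\mathcal B|e^{-\kappa m}=o(1)$.

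List the outputs of this procedure over all choices of reads and shifts, of which there are at most $(N_0\ell)^{2m}$. Let $\mathcal U$ consist of the tiles whose first and last windows are listed. To obtain $p_0$, trim each true tile to the interval from its first listed window to its last. □

**Proposition 7.** *For known $W$, there is an estimator with $\mathbb E\,\mathrm{TV}(\hat p,p)\le\delta$ for every metagenome that uses coverage $O(\lambda\log\ell)$ and $G^{O(\log\ell)}$ arithmetic operations.*

*Proof.* Take $\mathcal U$ and $p_0$ from Lemma 6. Drop the terms of $p_0$ with $w_j<\gamma/K$, so that now $\mathbb E\|p-p_0\|\le2\gamma$. Apply Lemma 3 to $\{P_u:u\in\mathcal U\}$, with $\eta=\gamma^2/K$ and $O(K\lambda\log\ell)$ fresh reads, enough to make its right side at most $\eta(1+\gamma)$.

Put $\tilde q=q+\gamma p_0$. Since $\eta P_{u_j}\le\gamma p_0$ and $\log(1+z)\ge z/(1+z)$,
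$$\sum_jw_j\log(1+\eta P_{u_j}/q)\ge\eta p_0/\tilde q .$$
Using $p_0\le p$, we get $\mathbb E\sum_yp_0^2/\tilde q\le1+\gamma$. Therefore
$$\mathbb E\sum_y(p_0-\tilde q)^2/\tilde q\le(1+\gamma)-2(1-2\gamma)+(1+\gamma)=6\gamma .$$
By Cauchy–Schwarz, $\mathbb E\|p-q\|\le3\gamma+\sqrt{12\gamma}$. Choose $\gamma$ small. Constructing the list and updating its weights take $G^{O(\log\ell)}$ operations. □

## C Reducing the noise in a read

For small $\eta>0$, define a slightly cleaner channel
$$W'_a(b)=\frac{W_a(b)-\eta/|\mathcal B|}{1-\eta}.$$
Let $R$ be the kernel that independently replaces each letter by a uniform letter with probability $\eta$. Then $W'_xR=W_x$. We show that a crude model lets us approximately reverse this step.

**Lemma 8.** *Fix $\gamma\in(0,1)$. There is $c_\gamma>0$ such that the following holds for $\tau\ge1$ and $0<\eta\le c_\gamma/\sqrt\tau$. For every distribution $q$ there is a Markov kernel $T$ on $\mathcal B^\ell$ such that, for all $x$,*
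$$\mathrm{TV}(W_xT,W'_x)\le W_x(W_x>e^\tau q)+\gamma .$$

*Proof.* Let $C_1=2/\epsilon$. Since $|W'_a(b)-W_a(b)|\le2\eta$, the vector $r_a=W_a+(W'_a-W_a)/(C_1\eta)$ is a distribution. Let $T_a$ be the one-letter kernel that keeps its input with probability $1-C_1\eta$ and otherwise draws from $r_a$. For small $\eta$,
$$V_{a',a}=\frac{W'_{a'}-C_1\eta r_a}{1-C_1\eta}$$
is a distribution, and
$$V_{a',a}T_a=W'_{a'},\qquad V_{a,a}=W_a,\qquad \mathrm{KL}(W_{a'}\|V_{a',a})=O(\eta^2).$$

Using the guesses of Lemma 1, define
$$T(y'\mid y)=\prod_iT_{\hat x_i(y_{<i})}(y'_i\mid y_i),\qquad \tilde W(y)=\prod_iV_{x_i,\hat x_i(y_{<i})}(y_i).$$
If $Y\sim\tilde W$ and $Y'\sim T(\cdot\mid Y)$, then $Y'_i$ has law $W'_{x_i}$ given $(Y_{<i},Y'_{<i})$. So $\tilde WT=W'_x$, and it suffices to bound $\mathrm{TV}(W_x,\tilde W)$.

Let $\tilde W^t$ use $V$ at the first $t$ wrong guesses and $W_{x_i}$ at all other positions. It agrees with $\tilde W$ on $\{M_x\le t\}$, and the chain rule gives $\mathrm{KL}(W_x\|\tilde W^t)=O(t\eta^2)$. By Pinsker's inequality,
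$$\mathrm{TV}(W_x,\tilde W)\le W_x(M_x>t)+O(\eta\sqrt t).$$
Apply Lemma 1 with $t=\lceil(\tau/2+\log(2/\gamma))/\kappa\rceil$, and take $c_\gamma$ small. □

Now clean a sample from $q$ and then restore the noise. This gives a new model $\bar q$. For every string $x$, either $\bar q$ explains reads from $x$ much better than $q$ does, or $x$ has a short description.

**Proposition 9.** *Fix $\gamma\in(0,1)$. There is a constant $C$ with the following property. For every $\tau\ge1$ and positive distribution $q$, there are distributions $\bar q,\nu$ on $\mathcal B^\ell$ such that, for all $x$, $v\le\tau$ and $\Delta\ge1$, at least one of the following holds:*

*(a) $\log(1/\nu(x))\le C(\tau+\Delta\sqrt\tau\log\ell)$;*

*(b) $W_x(W_x>e^{v-\Delta}\bar q)\le4W_x(W_x>e^vq)+5\gamma$.*

*Proof.* Take $\eta=c_\gamma/\sqrt\tau$, decreasing $c_\gamma$ if necessary, and take $T$ from Lemma 8. Put $q'=qT$ and $\bar q=q'R$. Consider the joint laws
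$$P_x(y',y)=W'_x(y')R(y\mid y'),\qquad Q(y',y)=q'(y')R(y\mid y').$$
Their $y$-marginals are $W_x$ and $\bar q$.

*A decoder.* Under $P_x(\cdot\mid y)$ the letters of $Y'$ are independent. If $x_i=a$ and $y_i=b$, then $Y'_i$ takes a value $b'\ne b$ with probability
$$\frac{\eta}{|\mathcal B|}\Big(\frac{W_a(b')}{W_a(b)}+O(\eta)\Big).$$
For fixed $b$, the ratios $W_a(b')/W_a(b)$ determine the row $W_a$. By compactness, the ratio vectors of distinct letters are separated by a constant. So the laws of $Y'_i$ under distinct values of $x_i$ have Hellinger affinity at most $e^{-c\eta}$, for a constant $c>0$.

Take $m$ independent draws from $P_x(\cdot\mid y)$ and decode each letter by maximum likelihood. The errors are independent, and each has probability at most $|\mathcal B|e^{-c\eta m}$. Choose $m=O(\eta^{-1}\log\ell)$ so that this is at most $\ell^{-1}e^{-c\eta m/2}$. With $j=\lceil4/(c\eta)\rceil$,
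$$\Pr(\text{at least }j\text{ letters are wrong})\le e^{-c\eta mj/2}\le4^{-m}.\tag{3}$$

Define $\nu$ by the following experiment, which does not involve $x$. Draw $Y\sim\bar q$, draw $m$ independent strings from $Q(\cdot\mid Y)$, and apply the decoder. Output a uniform string in the Hamming ball of radius $j$ around the result.

*If (b) fails, then (a) holds.* Let $\mu=W_x(W_x>e^vq)$ and $F=\{W'_x>e^vq'/\gamma\}$. Then $q'(F)\le\gamma e^{-v}$, so
$$(W_xT)(F)\le\mu+e^vq'(F)\le\mu+\gamma .$$
Since $v\le\tau$, Lemma 8 gives $W'_x(F)\le2\mu+2\gamma$. By Markov's inequality, the set of $y$ with $P_x(F\mid y)>1/2$ has $W_x$-probability at most $4\mu+4\gamma$. If (b) fails, the set
$$E=\{y:\ W_x(y)>e^{v-\Delta}\bar q(y),\ P_x(F\mid y)\le1/2\}$$
therefore has $W_x(E)\ge\gamma$.

For $y'\notin F$ we have $Q(y',y)\ge\gamma e^{-v}P_x(y',y)$. Hence, for $y\in E$ and $y'\notin F$,
$$\bar q(y)\ge\tfrac12\gamma e^{-\tau}W_x(y),\qquad Q(y'\mid y)\ge\gamma e^{-\Delta}P_x(y'\mid y).$$

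Fix $y\in E$ and take $m$ draws from $P_x(\cdot\mid y)$. By (3), with probability at least $2^{-m}-4^{-m}\ge4^{-m}$ they all avoid $F$ and decode to within distance $j$ of $x$. Changing measure to $Q$ and summing over $E$ gives
$$\nu(x)\ge\tfrac12\gamma^2e^{-\tau}\,(\gamma e^{-\Delta}/4)^m\,(\ell|\mathcal B|)^{-j}.$$
Since $m=O(\sqrt\tau\log\ell)$ and $j=O(\sqrt\tau)$, this is (a). □

## D Tandem repeats

Proposition 9 concerns single windows, and we need to pass to whole tiles. The obstacle is a tile with many nearly equal windows. Such a tile contains a tandem repeat with a few mutations. We show that reads which reveal little about the mutations can be attributed, in aggregate, to the exact repeat.

Let $k=\lceil3\kappa^{-1}\log\ell\rceil=O(\lambda)$. Take integers $1\le t\le\ell/(128k)$ and $0\le\theta\le\ell$. Distinct length-$\ell$ strings of period $t$ differ in at least $128k$ positions, so at most one such string $z$ has $d(x,z)<3k$. Put
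$$A(x)=\{W_x>\theta W_z\}$$
if $z$ exists, and $A(x)=\mathcal B^\ell$ otherwise. When $\theta=0$ we always have $A(x)=\mathcal B^\ell$.

A *block* is a measure
$$\beta=a\sum_SW_{x_S}\mathbb 1_{A(x_S)},$$
specified by a tile with windows $x_S$, parameters $t,\theta$, and a weight $a\ge0$. We call blocks *locatable* if each window $x$ satisfies, uniformly,
$$W_x\Big(A(x)\cap\Big\{\sum_SW_{x_S}>\lambda^5W_x\Big\}\Big)=O(1/\lambda).\tag{4}$$
This property survives restriction to an interval of windows.

**Lemma 10.** *For each tile $u$ with $n$ windows there are locatable blocks $\beta_1,\beta_2$ with $\|P_u-\beta_1-\beta_2\|=O(1/\lambda)$. The block $\beta_1$ has tile $u$ and weight $1/n$. The block $\beta_2$ has $\theta=0$ and mass at most one.*

*Proof.* Call $S'$ *near* $S$ if $d(x_S,x_{S'})\le k$. For any other $S'$, (1) and Markov's inequality give
$$W_{x_S}(W_{x_{S'}}>W_{x_S}/\ell)\le\sqrt\ell\,e^{-\kappa k}\le\ell^{-5/2}.$$
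Take a union bound over these $S'$, and apply Markov's inequality to the sum over near $S'$. This shows that (4) holds at $x_S$ whenever
$$\sum_{S'\text{ near }S}W_{x_{S'}}(A(x_S))\le3\lambda^4.\tag{5}$$

Call $S$ *crowded* if more than $2\lambda^4$ offsets are near it. Every uncrowded $S$ satisfies (5). If no offset is crowded, take $\beta_1=P_u$ with $\theta=0$, and $\beta_2=0$.

*The underlying repeat.* Suppose $S_0$ is crowded. By Theorem 5, some two-sided periodic sequence $z$, of least period $t\le\ell/(128k)$, differs from $u$ in fewer than $2k$ positions of window $S_0$. Write $z_S$ for its window at offset $S$.

Suppose a sequence $z'$ of period $t'\le\ell/(128k)$ differs from $u$ in fewer than $3k$ positions of some window. On the overlap with window $S_0$, the sequences $z$ and $z'$ differ in fewer than $6k$ positions. They therefore agree on a run of length at least $\ell/(12k)-1\ge t+t'$. By the Fine–Wilf theorem [18], periodic sequences that agree on a run this long are equal. So $z'=z$.

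This uniqueness has three consequences.

1. Every crowded $S$ has $d(x_S,z_S)<2k$, by Theorem 5.
2. If $S$ is crowded and $S'$ is near $S$, then $z$ shifted by $S'-S$ equals $z$. Thus $S'\equiv S\pmod t$ and $d(x_{S'},z_{S'})<3k$. In particular $r:=n/t\ge\lambda^4$.
3. The periodic string in the definition of $A(x_S)$ exists exactly for $S\in I:=\{S:d(x_S,z_S)<3k\}$, and it equals $z_S$.

Define $\beta_1$ using this $t$ and $\theta=\lceil r/\lambda^4\rceil\le2r/\lambda^4$. Let $Z$ be the set of positions where $u$ and $z$ differ in the windows from $\min I$ to $\max I$. The two extreme windows cover this range, so $|Z|<6k$. For $S\in I$, the ratio $L_S=W_{x_S}/W_{z_S}$ depends only on the read coordinates corresponding to $Z$. These coordinate sets are disjoint for $S$ and $S'$ unless $S-S'\in Z-Z$, a set of size at most $36k^2$.

*Locatability.* Let $S$ be crowded, and let $S'$ be near $S$ with $S-S'\notin Z-Z$. Then
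$$W_{x_{S'}}(A(x_S))=W_{z_S}(L_S>\theta)\le1/\theta .$$
Each residue class modulo $t$ contains at most $2r$ offsets. The sum in (5) is thus at most $36k^2+2r/\theta\le3\lambda^4$.

*The remainder.* With $f_S=L_S\mathbb 1\{L_S\le\theta\}$,
$$P_u-\beta_1=\frac1n\sum_{S\in I}W_{z_S}f_S .$$
Let $m_S\in[0,1]$ be the mean of $f_S$ under $W_{z_S}$, and put $m_S=0$ outside $I$. Each $f_S$ has second moment at most $\theta$. Within a residue class, the sum of the $f_S$ therefore has variance at most $2r\cdot36k^2\theta$. Replacing every $f_S$ by $m_S$ changes the remainder in norm by at most
$$\frac tn\sqrt{72k^2r\theta}\le\frac{12k}{\lambda^2}.$$

Between $\min I$ and $\max I$, the value $m_S$ depends only on which points of $Z$ lie in window $S$. So it is constant on each of at most $12k+1$ intervals. Its sum over any residue class is then within $12k+1$ of $t^{-1}\sum_Sm_S$. At a further cost of $(12k+1)/r$, the remainder becomes
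$$\beta_2=\Big(\frac1{nt}\sum_Sm_S\Big)\sum_{S=1}^tW_{z_S}.$$
This block has mass at most one. Its windows are distinct strings of period $t$, so no two are near each other and (5) holds. □

## E The upper bound

We can now turn a model that dominates $p$ into a small family that approximates $p$.

**Lemma 11.** *Fix $\gamma\in(0,1)$. Let $\mathcal U$ be a list of tiles with $\log|\mathcal U|=O(\lambda\log\ell)$, let $q$ be a positive distribution, and let $1\le s\le\lambda$. From these one can construct a family $\mathcal H$ of positive distributions with*
$$\log|\mathcal H|\lesssim K\big(\lambda+(s+\log\lambda)\sqrt\lambda\log\ell\big)$$
*such that, for every distribution $p$ and every $p_0$ as in (2),*
$$\min_{h\in\mathcal H}\|p-h\|\le C_0\big(\|p-p_0\|+p(p>e^sq)+\gamma\big),$$
*where $C_0$ is an absolute constant.*

*Proof.* Apply Proposition 9 with $\tau=4\lambda$ and $\Delta=\log(4e^s\lambda^7)$. Call a string *cheap* if it satisfies (a). Since $\nu$ is a distribution, there are at most $e^B$ cheap strings, where
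$$B\lesssim\lambda+(s+\log\lambda)\sqrt\lambda\log\ell .$$

*Passing to blocks.* For each tile in $\mathcal U$, fix the two blocks of Lemma 10. Substitute them into $p_0$, and discard blocks whose resulting weight is below $G^{-2}$. This gives a sum $\tilde p$ of at most $2K$ locatable blocks, with $\|\tilde p-p_0\|=o(1)$.

Below, $\sum_{(a,x)}$ runs over all windows $x$ of all these blocks, with $a$ the weight of the block. Let $p^+=\sum_{(a,x)}aW_x$. Because the second block of each tile is untruncated,
$$\|p^+\|\le2,\qquad p^+\le p_0+\tilde p\le2p+|\tilde p-p_0| .$$
Where $p^+>4e^sq$ and $p\le e^sq$, this forces $p^+\le2|\tilde p-p_0|$. Writing $\mu=p(p>e^sq)$, we obtain
$$\sum_{(a,x)}aW_x(aW_x>4e^sq)\le p^+(p^+>4e^sq)\le2\mu+o(1).$$
For each window that is not cheap, use (b) with $v=\log(4e^s/a)\le\tau$. This gives
$$\sum_{(a,x):\ x\text{ not cheap}}aW_x(aW_x>\lambda^{-7}\bar q)\le8\mu+10\gamma+o(1).\tag{6}$$

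*Subsampling.* Cut each block into a *middle* piece, from its first cheap window to its last, and at most two *outer* pieces. A block with no cheap window is a single outer piece. There are at most $4K$ outer pieces, and none has a cheap window. By (4) and (6),
$$\sum_{\beta\text{ outer}}\beta(\beta>\lambda^{-2}\bar q)\le8\mu+10\gamma+o(1).$$

Independently replace each outer piece $\beta$ by $\lambda\beta$ with probability $1/\lambda$, and by zero otherwise. Lemma 2, with reference distribution $\bar q$ and $\zeta=1/\lambda$, bounds the expected norm of the change by $16\mu+20\gamma+o(1)$. By Markov's inequality, some outcome has at most three times this error and keeps at most $12K/\lambda$ outer pieces.

Round all weights down to multiples of $G^{-3}$ and add $G^{-1}$ times the uniform distribution. This costs $o(1)$. Then normalize, which at most doubles the distance to $p$. The result satisfies the claimed error bound.

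*Counting.* A middle piece is specified by two cheap strings, the integers $n,t,\theta$, and a rounded weight. There are $e^{2B+O(\lambda)}$ choices. An outer piece is specified by a tile in $\mathcal U$, one of its two blocks, an interval, and a rounded weight of at most $\lambda$. There are $e^{O(\lambda^2)}$ choices.

Let $\mathcal H$ consist of all distributions formed as above from at most $2K$ pieces of the first kind and $12K/\lambda$ of the second. This family does not depend on $p$ or $p_0$, and $\log|\mathcal H|\lesssim K(B+\lambda)$. □

**Theorem 12.** *For every $\alpha\in(0,1/2)$, we have $c^*(G,\ell)\lesssim\Lambda:=\lambda+\lambda^{1/2+\alpha}\log\ell$.*

*Proof.* Call $\sigma\in[0,1/2]$ *attainable* if, for every fixed $\gamma>0$, one can use $O(K\Lambda)$ reads to construct a family $\mathcal H$ of positive distributions with
$$\log|\mathcal H|=O(K\Lambda\lambda^\sigma),\qquad\mathbb E\min_{h\in\mathcal H}\|p-h\|\le\gamma,$$
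uniformly over metagenomes.

The value $1/2$ is attainable. Take normalized mixtures of at most $K$ tiles from Lemma 6, with weights rounded to multiples of $G^{-3}$, and note that $\lambda\log\ell\le\Lambda\lambda^{1/2}$.

Suppose $\sigma$ is attainable. Fix $\gamma$, construct $\mathcal H$, and let $h$ be its member nearest to $p$. Lemma 3, with $\eta=1$ and $\lceil K\Lambda\rceil$ fresh reads, gives $q$ with
$$\mathbb E\sum_yp\log(1+h/q)\le C_2\lambda^\sigma$$
for a constant $C_2\ge1$. Set $s=\log2+C_2\lambda^\sigma/\gamma\le\lambda$. Since $p(p>2h)\le\|p-h\|$, Markov's inequality gives
$$\mathbb E\,p(p>e^sq)\le\mathbb E\,p(p>2h)+\mathbb E\,p(h>e^sq/2)\le2\gamma .$$
Lemmas 6 and 11 now give a family with expected error at most $4C_0\gamma$. Its log size is
$$\lesssim K\big(\lambda+(\lambda^\sigma+\log\lambda)\sqrt\lambda\log\ell\big)\lesssim K\Lambda\lambda^{\max(\sigma-\alpha,0)} .$$
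As $\gamma$ was arbitrary, $\max(\sigma-\alpha,0)$ is attainable. After $\lceil1/(2\alpha)\rceil$ steps, so is $0$. Theorem 4, with $O(K\Lambda)$ more reads, then achieves any fixed accuracy. The total coverage is $O(K\Lambda\ell/G)=O(\Lambda)$.

Finally, suppose $W$ is unknown. Choose a $G^{-3}$-net of the error channels, of size $G^{O(1)}$, and run the estimator for each of its members on the same data. Replacing $W$ by the nearest member changes the law of the whole dataset by $o(1)$ in total variation. The corresponding output is therefore accurate. Theorem 4 selects an accurate output using $O(\lambda)$ further reads. □

## F Lower bounds

In this section $W$ is fixed and known, and $0,1$ are two letters of $\mathcal B$. Write $p_g$ for the read distribution of a genome $g$. Suppose an estimator using $N$ reads has $\mathbb E\,\mathrm{TV}(\hat p,p_g)\le1/20$ for every genome of length at most $G$. Each proof puts a prior on $g$ and bounds its mutual information with the data from both sides.

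### F.1 Genomes with long runs

**Proposition 13.** *We have $N\ell/G\gtrsim\lambda$.*

*Proof.* Let $b$ be the least positive integer with $b2^{\ell/b}\le G$. Then $\ell/\log_2G\le b\le\ell$. Because $\ell\ge\lambda^2$, we have $b\gtrsim\lambda$ and $\ell/(b(b-1))=O(1)$. Minimality of $b$ now gives $b2^{\ell/b}\asymp G$. Put $t=\lfloor\ell/b\rfloor$ and $n=2^{t-10}$. Since $b\le\sqrt G$,
$$t\asymp\lambda,\qquad n\asymp G/b\asymp G\lambda/\ell .$$

Let $\omega$ consist of $n+t+1$ independent fair bits. Write each bit $b$ times, and let $g$ be the first $nb+\ell-1\le G$ letters. A read starts in a uniform run $J\in\{1,\dots,n\}$, at an independent uniform offset within the run. It depends on $\omega$ only through $\omega_{J:J+t+1}$.

*Information supplied.* Let $\sigma_\omega$ be the law of $\omega_{J:J+t+1}$ given $\omega$. Two substrings of length $t+2$ at different positions agree with probability $2^{-t-2}$, even when they overlap. By Jensen's inequality,
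$$I(\omega;\text{data})\le N\,\mathbb E\,\mathrm{KL}(\sigma_\omega\|\text{uniform})\le N\log(2^{t+2}/n+1)=O(N).$$

*Information required.* From a read, decode one bit by maximum likelihood from positions $jb+1,\dots,jb+\lfloor b/20\rfloor$, for each $0\le j<t$. Except with probability $1/20$ over the offset, these positions lie in run $J+j$ for every $j$. Decoding errors then have probability $te^{-\Omega(b)}=o(1)$. So the decoded word equals $\omega_{J:J+t-1}$ except with probability $1/20+o(1)$.

Pushing $\hat p$ through this decoder estimates the law of $\omega_{J:J+t-1}$ given $\omega$, with expected total variation error at most $1/10+o(1)$. Let $f$ be the best predictor of the last bit from the first $t-1$ bits under the estimate.

Under the true law, the best predictor errs only when those $t-1$ bits also occur at another start. This has probability at most $n2^{-(t-1)}=2^{-9}$. Hence
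$$\Pr\big(f(\omega_{J:J+t-2})\ne\omega_{J+t-1}\big)\le2^{-9}+1/5+o(1)\le1/4 .$$
The chain rule, Fano's inequality and concavity of the binary entropy $H_2$ give
$$H(\omega\mid\text{data})\le(t+1)\log2+nH_2(1/4).$$
Thus $I(\omega;\text{data})\gtrsim n$, and $N\gtrsim n$. □

### F.2 Tandem repeats with sparse mutations

**Proposition 14.** *We have $N\ell/G\gtrsim\sqrt\lambda\log\ell$.*

*Proof.* By Proposition 13 we may assume $\log\ell\ge\sqrt\lambda$, so that $\ell$ exceeds every fixed power of $\lambda$. Put
$$D=\mathrm{KL}(W_1\|W_0),\qquad\chi=\sum_b\frac{W_1(b)^2}{W_0(b)}>1,\qquad r=\frac{\lambda+A\sqrt\lambda}D,\qquad\rho=\frac r\ell,$$
where $A$ is a constant chosen below.

Let $K_0=\lfloor G/\ell\rfloor-1$ and $n=K_0\ell$. Draw $n+\ell-1$ independent Bernoulli$(\rho)$ letters to form $g$. Its windows $x_1,\dots,x_n$ fall into $\ell$ classes by their start modulo $\ell$. Each class consists of $K_0$ independent windows.

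Identify a binary string with its set of ones. Let $P_0=W_{0^\ell}$ and $L_x=W_x/P_0$. Then
$$\mathbb E_{Y\sim W_{x'}}L_x(Y)=\chi^{|x\cap x'|}.\tag{7}$$
Call $x$ *regular* if $r-10\sqrt r\le|x|\le2r$. Under $W_x$, the variable $\log L_x$ has mean $D|x|$ and variance $O(|x|)$. By Chebyshev's inequality we can fix $A$ so that
$$W_x(L_x\ge Ge^{\sqrt\lambda})\ge0.9\quad\text{for all regular }x.\tag{8}$$

*Information supplied.* Let $S$ be uniform and $Y\sim W_{x_S}$. Use (7), Jensen's inequality and $\log(a+b)\le\log(1+a)+\log(1+b)$ to get
$$\mathbb E\,\mathrm{KL}(p_g\|P_0)\le\mathbb E\log\Big(1+\frac{L_{x_S}(Y)}n\Big)+\log\Big(1+\max_{S\ne S'}\mathbb E\chi^{|x_S\cap x_{S'}|}\Big).$$
Over $g$ and $Y$ together, $\log L_{x_S}(Y)$ has mean $\lambda+A\sqrt\lambda$ and variance $O(\lambda)$. Since $\log n=\lambda+o(1)$, the first term is $O(\sqrt\lambda)$.

For the second term, write $|x_S\cap x_{S'}|=\sum_{i=0}^{\ell-1}g_{S+i}g_{S'+i}$. The index pairs form disjoint paths, so they split into two matchings. Cauchy–Schwarz bounds the expectation by $(1+\rho^2\chi^2)^{\ell/2}=1+o(1)$. Therefore
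$$I(g;\text{data})\le N\,\mathbb E\,\mathrm{KL}(p_g\|P_0)=O(N\sqrt\lambda).\tag{9}$$

*Typical genomes.* Let $j=\lfloor\lambda/(8\log\chi)\rfloor$. Call $g$ *typical* if every window has at most $\lambda^2$ ones, at least 90% of the windows are regular, and
$$\frac1n\sum_S\chi^{\min(|x\cap x_S|,\,j)}\le3\quad\text{for all regular }x.\tag{10}$$

These conditions hold with probability $1-o(1)$. The first follows from a Chernoff bound. For the second, each window is regular with probability at least $0.98$, and Hoeffding's inequality applies within each class. In (10), each term is at most $G^{1/8}$ and has mean at most $(1+\rho\chi)^{2r}=1+o(1)$. Hoeffding's inequality, with a union bound over classes and over $x$, bounds the failure probability by
$$\ell(\ell+1)^{2r}\exp(-2K_0G^{-1/4})=o(1).$$

*Information required.* Let $g,g'$ be typical. Say a window of $g$ is *matched* if it shares at least $j$ ones with some window of $g'$. Suppose at most half are matched. Then at least 40% are regular and unmatched. Let $E$ be the union of the sets $\{L_x\ge Ge^{\sqrt\lambda}\}$ over those windows.

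By (8), $p_g(E)\ge0.36$. By (7), (10) for $g'$, and Markov's inequality, $p_{g'}(E)\le3e^{-\sqrt\lambda}$. Consequently, $\mathrm{TV}(p_g,p_{g'})\le1/5$ implies that more than half the windows of $g$ are matched.

For a fixed typical $g'$, a random window is matched with probability at most $G(\lambda^2\rho)^j\le\ell^{-j/2}$. If more than half of all windows are matched, the same is true in some class. This has probability at most
$$\pi:=\ell\,2^{K_0}\ell^{-jK_0/4},\qquad\text{where }\log(1/\pi)\gtrsim K_0\lambda\log\ell .$$

By the triangle inequality, for every fixed distribution $q$ the event
$$\{g\text{ is typical and }\mathrm{TV}(p_g,q)\le1/10\}$$
has prior probability at most $\pi$. With $q=\hat p$, it has probability at least $1/2-o(1)$. Data processing for relative entropy gives
$$I(g;\text{data})\ge(1/2-o(1))\log(1/\pi)-\log2 .$$
Comparing with (9) yields $N\gtrsim K_0\sqrt\lambda\log\ell$. □

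## G Kmer models need polynomial coverage

For each lag $L\le\ell$, fix a family $\mathcal F_L$ of autoregressive functions, with $\max_L\log|\mathcal F_L|=o(G)$. A *kmer estimator* uses the data to select $L$, a function $f\in\mathcal F_L$, and transition probabilities $\hat v$. It outputs
$$\hat p(y)=\prod_{i=1}^\ell\hat v_{y_{i-L:i-1}}(y_i),$$
with contexts padded by start symbols. The only restriction is that $\hat v_z=f_z$ whenever the context $z$ is absent from the data. This includes the fitted BEAR models of Section 4, with the stop symbol removed because $\ell$ is known.

**Theorem 15.** *For each error channel there is $\beta>0$ with the following property. If $g$ is uniform on $\mathcal B^G$ and the coverage is at most $G^\beta$, then every kmer estimator has $\mathbb E\,\mathrm{TV}(\hat p,p_g)\ge2/5$ for large $G$.*

*Proof.* For a uniform input letter, let $\bar W$ be the output law, $H$ its entropy, and $I$ the mutual information between input and output. Then $0<I<H$. Choose $A\in(1/H,1/I)$ and put $m=\lfloor A\lambda\rfloor$. Take $\beta>0$ small enough that
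$$AI<1-\beta,\qquad AH>1+2\beta,\qquad(1-\epsilon)^m\le G^{-2\beta}.$$

Let $X$ be a fresh window, let $Y\sim W_X$, and let $i$ be uniform on $\{m+1,\dots,\ell\}$. Let $\hat x_i$ be the guess of Lemma 1 for $q=\hat p$. We claim that
$$\Pr(\hat x_i=X_i)\le1/|\mathcal B|+o(1).\tag{11}$$

*Lags $L\le m$.* Given $g$ and $i$, the law of $(Y_{i-m:i-1},X_i)$ is an average of $G-\ell+1$ measures $W_{g_{j-m:j-1}}\otimes\delta_{g_j}$. These split into $m+1$ classes of independent terms. Each measure has mean $\bar W^{\otimes m}\otimes\text{uniform}$.

Apply Lemma 2 in each class, with this reference law and $\zeta=G^{-\beta}$. Since $AI<1-\beta$, the law of large numbers makes the total truncation term $o(1)$. The square root terms total $O(mG^{-\beta/2})$. Thus the law is within expected distance $o(1)$ of the product law. Even the best guess based on $Y_{i-m:i-1}$ and knowledge of $g$ succeeds with probability $1/|\mathcal B|+o_P(1)$.

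*Lags $L>m$.* The data contain at most $G^{1+\beta}$ substrings of length $m$. Each comes from a genomic segment overlapping that of $Y_{i-m:i-1}$ with probability $O(m/G)$. In that case it equals $Y_{i-m:i-1}$ with probability at most $(1-\epsilon)^m$. Otherwise it is an independent draw from $\bar W^{\otimes m}$.

With probability $1-o(1)$, we have $\bar W^{\otimes m}(Y_{i-m:i-1})\le G^{-1-2\beta}$. A union bound shows that $Y_{i-m:i-1}$ occurs in the data with probability $o(1)$. Outside this event the guess is made by $f$.

Fix $(L,f)$. Given $g$, the success probability of its guess is $\sum_j\phi_j$, where $\phi_j$ is the probability that letter $i$ comes from genome position $j$ and is guessed correctly. Each $\phi_j$ lies in $[0,2/G]$ and depends only on $g_{1:j}$. The conditional means $\mathbb E[\phi_j\mid g_{1:j-1}]$ sum to $1/|\mathcal B|$. Azuma's inequality and a union bound over the $e^{o(G)}$ pairs $(L,f)$ show that all these success probabilities are simultaneously $1/|\mathcal B|+o_P(1)$.

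Both bounds are uniform over the estimator's choices, so (11) follows. Since $m=o(\ell)$, we get $\mathbb E M_X(Y)\ge(1/2-o(1))\ell$, and hence
$$\Pr(M_X(Y)>\ell/10)\ge4/9-o(1).$$
Apply Lemma 1 with $\tau=2\lambda$ and $t=\ell/10$. It shows that $W_X(Y)>G^2\hat p(Y)$ with probability at least $4/9-o(1)$. As $p_g\ge W_X/G$, this event implies $p_g(Y)>G\hat p(Y)$. The set $\{p_g>G\hat p\}$ has $\hat p$-probability at most $1/G$. Therefore $\mathbb E\,\mathrm{TV}(\hat p,p_g)\ge4/9-o(1)$. □
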